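\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Factor-2 $\ell$-clustering in Hamming spaces in truly subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Gonzalez' method $2$-approximates the $\ell$-center clustering problem for $n$ points in $\{0,1\}^d$ in $O(nd\ell)$ time, and no smaller constant factor is possible unless P$=$NP. For large $\ell$ and $d$, the known subquadratic algorithms reach the factor $2+\epsilon$, with an exponent of $n$ that tends to $2$ as $\epsilon$ tends to $0$. We show that this trade-off is not necessary. We present a randomized algorithm that, with high probability, achieves the factor exactly $2$ with at most $\ell$ centers in $\tO(dn^{2-\delta})$ time for every $\ell$. Here $\delta$ is an absolute constant, which is very small in our analysis ($2^{-50}$). Next, we give randomized $2$-approximation algorithms for minimum-diameter $\ell$-clustering in $\tO(dn(\ell^{7/8}+n^{2/3}))$ time, and for $\ell$-center clustering with centers restricted to the input points in $\tO(dn^{15/8})$ time.
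\end{abstract}

\section{Introduction}

Let $P$ be a set of $n$ points in the Hamming space $\{0,1\}^d$. The \emph{$\ell$-center clustering} problem is to cover $P$ by at most $\ell$ balls of the smallest possible common radius. The centers may be arbitrary points of $\{0,1\}^d$. In the \emph{discrete} variant they have to belong to $P$. The \emph{minimum-diameter $\ell$-clustering} problem is to split $P$ into at most $\ell$ parts so that the largest diameter of a part is as small as possible.

Gonzalez \cite{Gon85} gave a $2$-approximation for all three problems in $O(nd\ell)$ time; see also Hochbaum and Shmoys \cite{HS86}. G\k{a}sieniec, Jansson and Lingas \cite{GJL04} showed that, in Hamming spaces, a smaller constant factor for $\ell$-center or minimum-diameter clustering would imply P$=$NP. The remaining question is how fast the factor $2$ can be reached.

Kowaluk, Lingas and Persson \cite{KLP25a} raised this question for large $d$ and $\ell$. By running Gonzalez' method on approximate Hamming distances, they obtained the factor $2+\epsilon$ in $\tO(n(d+\ell))$ time for fixed $\epsilon$; see also \cite{KLP25b}. This bound is still quadratic when $\ell$ is close to $n$. Alternatively, all the distances can be computed exactly by matrix multiplication \cite{A18}, which now takes $n^{2+o(1)}$ time for $d\le \sqrt n$ \cite{Ope26,Uz26}.

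Subquadratic bounds have been obtained by computing approximate nets. For Euclidean spaces, Eppstein, Har-Peled and Sidiropoulos \cite{EHS15} used locality-sensitive hashing, and Avarikioti et al.\ \cite{AEKP17} achieved the factor $2+\epsilon$ in $\tO(dn^{2-\Theta(\sqrt\epsilon)})$ time. The exponent was improved to $2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))$ in \cite{ARWW19}, where the $L_1$ metric, and hence the Hamming metric, is also covered. Filtser et al.\ \cite{FJL25} gave faster Euclidean algorithms with larger constant factors, and noted that it was unknown whether the trade-offs between the factor and the exponent of $n$ can be improved.

There is a reason why the saving in these bounds vanishes with $\epsilon$. The factor $2$ comes from a maximal set of points at pairwise distances above a threshold. Computing such a set decides whether the closest pair is within the threshold, and the Orthogonal Vectors problem reduces to the Hamming closest pair problem already in polylogarithmic dimension \cite{KM19}. To be faster, a $2$-approximation algorithm should therefore avoid computing this set.

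\subsection{Our contributions}

Our main result is a randomized $2$-approximation algorithm for $\ell$-center clustering in $\{0,1\}^d$ that runs in $\tO(dn^{2-\delta})$ time, where $\delta=2^{-50}$ (Theorem~\ref{theo: center}). It uses at most $\ell$ centers, and its approximation factor holds with high probability. To the best of our knowledge, it was not previously known in Hamming spaces that even the factor $2+\epsilon$ can be reached with a saving in the exponent that is independent of $\epsilon$.

The constant $\delta$ is not optimized and has no practical value. The bound improves on Gonzalez' method when $\ell$ is above $n^{1-\delta}$, and on matrix multiplication when $d$ is below $n^{\delta}$. This includes the case of polylogarithmic $d$ and nearly linear $\ell$, in which the earlier methods for the factor $2$ take nearly quadratic time.

For the other two problems we obtain much better exponents by simpler arguments (Theorems~\ref{theo: diam} and~\ref{theo: discrete}). See Table~\ref{table: one} for a comparison.

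\begin{table}[t]
\begin{center}
\begin{tabular}{||c|c|c|c||} \hline \hline
problem & factor & time complexity & reference \\ \hline \hline
all three & $2$ & $O(nd\ell)$ & \cite{Gon85} \\ \hline
all three & $2$ & $n^{2+o(1)}$ for $d\le\sqrt n$ & \cite{Gon85,A18,Uz26} \\ \hline
center, diameter & $2+\epsilon$ & $O(n(d+\ell)\log n/\epsilon^2)$ & \cite{KLP25a,KLP25b} \\ \hline
center & $2+\epsilon$ & $\tO(dn^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})$ & \cite{ARWW19} \\ \hline \hline
center & $2$ & $\tO(dn^{2-\delta})$, $\delta=2^{-50}$ & Theorem \ref{theo: center} \\ \hline
diameter & $2$ & $\tO(dn(\ell^{7/8}+n^{2/3}))$ & Theorem \ref{theo: diam} \\ \hline
discrete center & $2$ & $\tO(dn^{15/8})$ & Theorem \ref{theo: discrete} \\ \hline \hline
\end{tabular}
\vskip 0.3cm
\caption{Approximate $\ell$-clustering of $n$ points in $\{0,1\}^d$. The algorithms in the last five rows are randomized.}
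\label{table: one}
\end{center}
\end{table}

\subsection{Techniques}

Let $r$ be the optimal radius. A greedy step opens a center and removes all points within distance $2r$ of it. Hashing \cite{IM98} finds these points quickly, unless many other points lie just beyond the distance $2r$. We show that points with many such neighbors fall into a few regions in which almost all distances are almost equal. Greedy steps at random points were used to thin out the input in \cite{AEKP17}, and a separate treatment of dense regions is familiar from data-dependent hashing \cite{AR15}.

A region cannot in general be covered by a few balls. For example, take random points in a cube of dimension slightly above $4r$, for large $r$. One ball of radius $2r$ covers only a bounded number of them. However, we can make this number much larger than the number of well separated points in an optimal cluster that stays within such a region. This gives a dichotomy. Either all pairs of an optimal cluster can be found by hashing, or the cluster can be covered for a small fraction of the price of one center.

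The main difficulty is that we do not know which points lie in clusters of which kind, and we cannot afford even one extra center. We let a weight on each point express how likely it is to be of the second kind. The weights are rounded by greedy scans in weight order, in the spirit of \cite{CGK16}. They are updated by the Prod rule from online learning \cite{CMS07}, in the variant with a fixed baseline \cite{EKMW08,SNL14}. With this variant, the error depends essentially only on the number of clusters of the second kind. If there are many of them, the saving pays for the error. If there are few, the weights single out a short list of points that can be treated by brute force.

\subsection{Paper organization}

The next section gives definitions and a geometric identity. Section 3 describes greedy steps and the listing of neighbors. Section 4 proves the dichotomy, and Section 5 presents the reweighting procedure and the algorithm for $\ell$-center clustering. Section 6 treats the minimum-diameter and discrete problems. Section 7 contains final remarks.

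\section{Preliminaries}

The Hamming distance of $x,y\in\{0,1\}^d$ is denoted by $\ham(x,y)$, and the Euclidean norm by $\|\cdot\|$. Thus $\ham(x,y)=\|x-y\|^2$. A point is \emph{within} $\rho$ of another if their Hamming distance is at most $\rho$. A set is \emph{$\sigma$-separated} if all its pairwise Hamming distances exceed $\sigma$. For a graph $H$, the set $N_H[x]$ consists of $x$ and its neighbors.

The notation $\tO(\cdot)$ hides factors polylogarithmic in $nd$. With high probability (w.h.p.) means with probability at least $1-n^{-\alpha}$, for any fixed $\alpha\ge1$. We assume that $\ell<n$ and that $n$ exceeds a sufficiently large constant, as otherwise Gonzalez' method can be used.

The following identity is standard, and is the basis of the Plotkin and Johnson bounds.

\begin{lemma}\label{lem: var}
Let $z_1,\dots,z_j$ be $\sigma$-separated points with centroid $\mu$, where $j\ge2$. There is a number $V>(1-1/j)\sigma/2$ such that for all $p\in\mathbb{R}^d$,
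$$\frac1j\sum_{i=1}^j\|p-z_i\|^2=\|p-\mu\|^2+V.$$
\end{lemma}
\begin{proof}
Expanding the squares gives the identity with
$$V=\frac1j\sum_i\|z_i-\mu\|^2=\frac1{j^2}\sum_{i<i'}\|z_i-z_{i'}\|^2.$$
Each of the $j(j-1)/2$ terms in the last sum exceeds $\sigma$.
\qed
\end{proof}

We reduce each problem to a test with an integer threshold $\tau\ge1$. For the two center problems, $\tau=2r$, and the instance is \emph{feasible} if the optimal radius is at most $r$. A \emph{solution} consists of at most $\ell$ admissible centers and an assignment of each point to a center within $\tau$. For the diameter problem, the instance is feasible if the optimal diameter is at most $\tau$, and a solution is a partition into at most $\ell$ parts of diameter at most $2\tau$.

A \emph{test of cost $\Phi$} is a randomized procedure that never returns anything other than a solution, and on a feasible instance returns one in time $\Phi$ with probability at least $1/2$.

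\begin{lemma}\label{lem: test}
A test of cost $\Phi\ge nd$ yields w.h.p.\ a $2$-approximation in $\tO(\Phi)$ time.
\end{lemma}
\begin{proof}
Sorting decides whether the optimum is $0$. Otherwise, use binary search for the optimum in $\{1,\dots,d\}$. For each value, run the test $O(\log(nd))$ times with the time limit $\Phi$. The search ends with a value $v$ for which a solution of cost at most $2v$ is known, while none was found for $v-1$. W.h.p.\ the optimum then exceeds $v-1$, so it is at least $v$.
\qed
\end{proof}

When we analyze a test, we assume that the instance is feasible and fix an optimal partition of $P$ into \emph{optimal clusters}. In all three problems these have diameter at most $\tau$. Our tests compute the distances that justify their output, so an unlucky random choice can only cause a failure to answer. By Markov's inequality, it suffices to bound the expected time of their randomized subroutines.

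\section{Greedy steps and listing of neighbors}

A test maintains the set $Q$ of uncovered points and a budget $k$. Initially $Q=P$ and $k=\ell$. A \emph{greedy step} at $x\in Q$ opens the center $x$, removes from $Q$ all points within $\tau$ of $x$, and decreases $k$ by one. It takes $O(nd)$ time by brute force. Since it removes the whole optimal cluster of $x$, it preserves the following invariant:
\begin{equation}\label{eq: inv}
\text{at most $k$ optimal clusters meet $Q$.}
\end{equation}
To \emph{clear} a set $S$ means to scan $S$ and make a greedy step at each point that is still in $Q$. If $Q$ becomes empty at any time, then $k\ge0$ by (\ref{eq: inv}), and the test returns its solution.

Every test starts with $M$ greedy steps, each at a uniformly random point of the current $Q$. The first $M_0\le M$ of the chosen points are called \emph{pilots}. They are $\tau$-separated.

\begin{lemma}\label{lem: sample}
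Fix a constant $s\ge1$ and a radius $\rho$. After these $M$ steps, the following hold with probability $1-O(1/n)$.
\begin{enumerate}
\item Every $x\in Q$ has at most $\Delta=\lceil 3(n/M)\ln n\rceil$ points of $Q$ within $\tau$, including itself.
\item Every $y\in P$ with fewer than $s$ pilots within $\rho$ has $\tO(n/M_0)$ points of $Q$ within $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A\subseteq P$. While at least $u$ points of $A$ remain in $Q$, each step chooses a point of $A$ with probability at least $u/n$. So, for any $j$ specified steps, the probability that all of them miss $A$ and that $u$ points of $A$ remain at the end is at most $e^{-uj/n}$.

For the first part, let $A$ consist of the points within $\tau$ of $x$. If $x$ remains, then all $M$ steps miss $A$. Take $u=\Delta$.

The second part is trivial for $M_0<s$. Otherwise let $A$ consist of the points within $\rho$ of $y$, and take $s$ disjoint blocks of $\lfloor M_0/s\rfloor$ steps among the first $M_0$. If fewer than $s$ pilots lie in $A$, then some block misses $A$. Take $u=\lceil 6s(n/M_0)\ln n\rceil$. In both parts a union bound over the $n$ points completes the proof.
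\qed
\end{proof}

From now on we assume that the conclusions of Lemma~\ref{lem: sample} hold. They remain true when more points are removed from $Q$.

The next lemma is the bit-sampling scheme of Indyk and Motwani \cite{IM98}, analyzed for the task of reporting all neighbors.

\begin{lemma}\label{lem: list}
Let $A\subseteq P$ be nonempty, $\rho>0$, $c>1$ and $1\le K\le n$. After preprocessing in $\tO(d|A|K^{1/c})$ time, the points of $A$ within $\rho$ of a fixed query point $x$ can be listed in expected time
$$\tO\bigl(d\,(K^{1/c}(1+n_\rho+|A|/K)+n_{c\rho})\bigr),$$
where $n_\sigma$ is the number of points of $A$ within $\sigma$ of $x$. Each point that should be listed is missed with probability at most $n^{-5}$.
\end{lemma}
\begin{proof}
Build $L=\lceil5K^{1/c}\ln n\rceil$ tables. For each table, select every coordinate independently with probability $1-K^{-1/(c\rho)}$, and sort $A$ by the selected coordinates. To answer a query, compute the distance from $x$ to every point that agrees with $x$ on the selected coordinates of some table, and report those within $\rho$.

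A point at distance $u$ from $x$ is examined in a given table with probability $K^{-u/(c\rho)}$. If $u\le\rho$, it is therefore missed with probability at most $(1-K^{-1/c})^L\le n^{-5}$, and it is examined at most $L$ times. The expected number of examinations is $O(\log n)$ if $u>\rho$, and at most $L/K$ if $u>c\rho$.
\qed
\end{proof}

Each test below applies Lemma~\ref{lem: list} to $O(n^2)$ pairs of a query and a point. We may thus assume that all the lists are complete.

\section{Two kinds of optimal clusters}

In Sections 4 and 5 we consider $\ell$-center clustering, so $\tau=2r$. We fix the constants
$$T=320,\quad \beta=2^{-21},\quad \gamma=\beta^2/16=2^{-46},\quad s=1/\gamma,\quad \delta=\gamma/16=2^{-50}.$$

The following procedure makes some greedy steps and then builds two sparse graphs on the remaining points. Informally, a neighborhood in $G$ costs one center, while a neighborhood in $H$ costs only $1/T$ of a center.

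\bigskip
\noindent
{\bf procedure} $GRAPHS(P,\ell,r)$
\par\noindent
{\em Input}: A set $P\subseteq\{0,1\}^d$ and positive integers $\ell$ and $r$.
\par\noindent
{\em Output}: A solution, or else a state $(Q,k)$, graphs $G$ and $H$ on $Q$, and a set $F\subseteq Q$.
\begin{enumerate}
\item Make $M=\lceil n^{1-\delta}\rceil$ random greedy steps, with $M_0=\lceil n^\delta\rceil$ pilots.
\item Call $x\in Q$ \emph{light} if fewer than $s$ pilots are within $(1+\gamma)\tau$ of it. Clear the set of light points.
\item If $\tau\le\frac1{10}\log_2n$, clear $Q$ and return the solution.
\item For each $x\in Q$, choose $s$ pilots within $(1+\gamma)\tau$ of $x$. Their centroid $\mu(x)\in[0,1]^d$ is the \emph{hub} of $x$. Let $Q_\mu=\{x\in Q:\mu(x)=\mu\}$.
\item Clear the set of points $x\in Q$ that violate, for some hub $\nu$, the inequality
\begin{equation}\label{eq: clean}
\Bigl|\,\|x-\nu\|^2-\|\mu(x)-\nu\|^2-\frac\tau2\,\Bigr|\le\beta\bigl(\tau+\|\mu(x)-\nu\|^2\bigr).
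\end{equation}
\item Call hubs $\mu,\nu$ \emph{close} if $\|\mu-\nu\|^2\le8\beta\tau$. Join distinct points $x,z\in Q$
\begin{enumerate}
\item in $G_0$, if $\ham(x,z)\le\tau$ and their hubs are not close;
\item in $G$, if $\ham(x,z)\le\tau$ and they are adjacent or have a common neighbor in $G_0$;
\item in $H$, if $\ham(x,z)\le\frac{39}{40}\tau$ and $\|\mu(x)-\mu(z)\|^2\le72\beta\tau$.
\end{enumerate}
\item For each hub $\mu$, obtain $\hat\mu\in\{0,1\}^d$ by rounding each coordinate to a nearest integer. Let $F$ consist of the points of $Q$ within $\tau$ of some $\hat\mu$.
\end{enumerate}

Here $\Delta=\tO(n^\delta)$, and the number $m$ of hubs is at most $M_0^s=O(n^{1/16})$. By Lemma~\ref{lem: sample}, all closed neighborhoods in $G_0$, $G$ and $H$ have at most $\Delta$ points, and so does the part of any optimal cluster that lies in $Q$. By Lemma~\ref{lem: var} applied to the $s$ pilots of $x$,
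\begin{equation}\label{eq: hub}
\|x-\mu(x)\|^2\le(1+\gamma)\tau-(1-\gamma)\frac\tau2\le\Bigl(\frac12+2\gamma\Bigr)\tau.
\end{equation}
A Euclidean ball of squared radius slightly below $\tau/2$ holds only a few separated points. Hence (\ref{eq: hub}) forces almost all of $Q_\mu$ to be at nearly the same distance from any given point.

\begin{lemma}\label{lem: conc}
For every hub $\mu$ and every $p\in\mathbb{R}^d$, all but at most $s\Delta$ points $x\in Q_\mu$ satisfy
$$\Bigl|\,\|x-p\|^2-\|\mu-p\|^2-\frac\tau2\,\Bigr|\le\beta\bigl(\tau+\|\mu-p\|^2\bigr).$$
\end{lemma}
\begin{proof}
Consider a Euclidean ball of squared radius $(\frac12-2\gamma)\tau$. If it contains $j\ge2$ points that are $\tau$-separated, Lemma~\ref{lem: var} with its center gives $(1-1/j)/2<\frac12-2\gamma$, so $j<s/4$. Taking a maximal $\tau$-separated subset shows that the ball contains at most $s\Delta/4$ points of $Q$.

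Write $p-\mu=\|p-\mu\|e$ with a unit vector $e$, and let $a=\frac\beta2\sqrt\tau$, so that $a^2=4\gamma\tau$. Discard the points in the three balls of the above radius with centers $\mu$, $\mu+ae$ and $\mu-ae$. Let $x\in Q_\mu$ be any other point. By (\ref{eq: hub}), $\|x-\mu\|^2$ differs from $\tau/2$ by at most $2\gamma\tau$. Also, for both signs,
$$\Bigl(\frac12-2\gamma\Bigr)\tau<\|x-\mu\mp ae\|^2\le\Bigl(\frac12+2\gamma\Bigr)\tau+a^2\mp2a\langle x-\mu,e\rangle,$$
which gives $|\langle x-\mu,e\rangle|<a$. Since
$$\|x-p\|^2=\|x-\mu\|^2+\|\mu-p\|^2-2\|\mu-p\|\langle x-\mu,e\rangle,$$
the left side in the lemma is at most
$$2\gamma\tau+\beta\sqrt\tau\,\|\mu-p\|\le2\gamma\tau+\frac\beta2\bigl(\tau+\|\mu-p\|^2\bigr).$$
It remains to note that $2\gamma\le\beta/2$.
\qed
\end{proof}

\begin{lemma}\label{lem: time}
$GRAPHS(P,\ell,r)$ can be implemented in $\tO(dn^{2-\delta})$ expected time.
\end{lemma}
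\begin{proof}
Step 1 takes $O(dn^{2-\delta})$ time. We use Lemma~\ref{lem: list} with $c=1+\gamma$ and $K=n^{15/16}$. Then $K^{1/c}\le n^{15/16-8\delta}$, so all preprocessing is within the bound.

In Step 2, we list the points of $Q$ within $\tau$ of each light point. By Lemma~\ref{lem: sample}, we have $n_\tau\le\Delta$ and $n_{c\tau}=\tO(n^{1-\delta})$, so a query takes $\tO(dn^{1-\delta})$ time. The greedy steps are then made using these lists.

In Step 3, every $x\in Q$ is within $2\tau$ of some pilot $p$. The points within $\tau$ of $x$ are within $3\tau$ of $p$. For each pilot $p$ and each $z\in Q$ within $3\tau$ of it, let $D_z$ be the set of coordinates in which $z$ differs from $p$. Store $z$ under the key $(D,|D_z|)$ for every $D\subseteq D_z$. We have $\ham(x,z)=|D_x|+|D_z|-2|D_x\cap D_z|$. So the points within $\tau$ of $x$ are exactly those stored under keys $(D,j)$ with $D\subseteq D_x$ and $|D_x|+j-2|D|\le\tau$. There are at most $8^\tau\le n^{0.3}$ subsets per point, and each of these keys holds at most $\Delta$ points. All the lists are thus found in $\tO(dnM_0n^{0.3}\Delta)$ time.

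Steps 4 and 7, and the detection of violations in Step 5, take $\tO(dnm)$ time. By Lemma~\ref{lem: conc} with $p=\nu$, at most $m^2s\Delta$ points violate (\ref{eq: clean}). Clearing them by brute force takes $O(dnm^2\Delta)$ time.

To build $G_0$, preprocess each nonempty $Q_\nu$ separately with $\rho=\tau$. Query it with each $x\in Q$ whose hub is not close to $\nu$. For such an $x$, inequality (\ref{eq: clean}) gives
$$\|x-\nu\|^2>\Bigl(\frac12-\beta\Bigr)\tau+(1-\beta)8\beta\tau\ge\Bigl(\frac12+6\beta\Bigr)\tau.$$
By Lemma~\ref{lem: conc} with $p=x$, all but $s\Delta$ points $z\in Q_\nu$ then satisfy
$$\ham(z,x)\ge\Bigl(\frac12-\beta\Bigr)\tau+(1-\beta)\Bigl(\frac12+6\beta\Bigr)\tau>(1+\gamma)\tau.$$
So $n_{c\tau}\le s\Delta$ in each query. Summed over all $\nu$, the queries for one $x$ take $\tO(dK^{1/c}(m\Delta+n/K))=\tO(dn^{1-7\delta})$ time. The graph $G$ is obtained from $G_0$ in $\tO(dn\Delta^2)$ time.

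To build $H$, use $\rho=\frac{39}{40}\tau$. Since $c\rho\le\tau$, we have $n_{c\rho}\le\Delta$, and each query takes $\tO(dn^{1-8\delta})$ time.
\qed
\end{proof}

In the rest of this section $Q$ denotes the set returned by $GRAPHS$. Call an optimal cluster \emph{good} if its points in $Q$ form a clique of $G$, and \emph{bad} otherwise.

\begin{lemma}\label{lem: dich}
Every independent set of $H$ that is disjoint from $F$ has fewer than $40$ points in each bad cluster.
\end{lemma}
\begin{proof}
Let $C$ be the part of a bad cluster in $Q$, and let $y\in\{0,1\}^d$ be its optimal center. Choose distinct $x_1,x_2\in C$ that are not adjacent in $G$. All distances in $C$ are at most $\tau$. Hence $\mu(x_1)$ and $\mu(x_2)$ are close, and the hub of every $z\in C$ is close to at least one of them.

By the Euclidean triangle inequality, the hubs of any two points of $C$ are at squared distance at most $9\cdot8\beta\tau=72\beta\tau$. Thus a subset of $C$ that is independent in $H$ is $\frac{39}{40}\tau$-separated. Similarly, with $\mu=\mu(x_1)$, every $z\in C$ satisfies $\|\mu(z)-\mu\|^2\le32\beta\tau$. By (\ref{eq: clean}), it follows that $\|z-\mu\|^2\le(\frac12+34\beta)\tau$.

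Suppose that $C$ contains $40$ points that are independent in $H$, and let $b$ be their centroid. In Lemma~\ref{lem: var} we have $V>(\frac{39}{40})^2\frac\tau2>(\frac12-\frac1{40})\tau$. Applying that lemma with $p=y$ and with $p=\mu$ gives
$$\|y-b\|^2<\frac\tau{40},\qquad\|\mu-b\|^2<\Bigl(\frac1{40}+34\beta\Bigr)\tau.$$
Therefore $\|y-\mu\|^2<(\frac1{10}+68\beta)\tau<\tau/8$. Each coordinate in which $y$ and $\hat\mu$ differ contributes at least $1/4$ to $\|y-\mu\|^2$, so $\ham(y,\hat\mu)<\tau/2=r$. Every point of $C$ is then within $2r$ of $\hat\mu$, that is, $C\subseteq F$.
\qed
\end{proof}

The next lemma shows that neighborhoods in $H$ are cheap. It uses randomized rounding, as is usual for the closest string problem \cite{LMW02}. Let
$$q=T(2s\Delta^2+1),\qquad m^*=m(q+1)=\tO(n^{1/16+2\delta}).$$

\begin{lemma}\label{lem: group}
For any $J\subseteq Q$, the set $F\cup\bigcup_{x\in J}N_H[x]$ can be covered by at most $|J|/T+m^*$ Hamming balls of radius $\tau$, in $\tO(dn(m+\Delta^5))$ expected time.
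\end{lemma}
\begin{proof}
The $m$ rounded hubs cover $F$. We treat each $J\cap Q_\mu$ separately.

Let $x\in Q_\mu$ and $z\in N_H[x]$. By the definition of $H$ and (\ref{eq: clean}), we have $\|z-\mu\|^2\le(\frac12+74\beta)\tau\le\tau$. By Lemma~\ref{lem: conc} with $p=z$, all but $s\Delta$ points $x'\in Q_\mu$ satisfy
\begin{equation}\label{eq: typical}
\ham(x',z)\le(1+76\beta)\tau.
\end{equation}
Say that $x$ \emph{rejects} $x'$ if (\ref{eq: typical}) fails for some $z\in N_H[x]$. Each point rejects at most $s\Delta^2$ points of $Q_\mu$. Join two points if one rejects the other. Every subgraph of this graph has a vertex of degree at most $2s\Delta^2$. So among any $q$ points of $Q_\mu$ we can greedily find a \emph{group} of $T$ points of which none rejects another. This takes $O(dq^2\Delta)=O(d\Delta^5)$ time.

Extract groups from $J\cap Q_\mu$ until fewer than $q$ points remain. Each remaining point $x$ becomes a center, and it covers $N_H[x]$. It now suffices to cover the neighborhoods of a group $x_1,\dots,x_T$ by one ball.

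Form a random center $v$ by copying each coordinate, independently, from a uniformly random member of the group. For $z\in N_H[x_i]$, the distance $\ham(v,z)$ is a sum of independent 0-1 variables. Its expectation is
$$\frac1T\sum_{j=1}^T\ham(x_j,z)\le\Bigl(1+76\beta-\frac1{40T}\Bigr)\tau\le(1-\zeta)\tau,\qquad\text{where }\zeta=2^{-15}.$$
Here we used $\ham(x_i,z)\le\frac{39}{40}\tau$, and (\ref{eq: typical}) for $j\ne i$. Since Step 3 did not apply, $\tau>\frac1{10}\log_2n$. The Chernoff bound gives
$$\Pr[\ham(v,z)>\tau]\le e^{-\zeta^2(1-\zeta)\tau/3}\le e^{-\zeta^2\tau/4}\le n^{-2^{-36}}.$$
There are at most $T\Delta=\tO(n^{2^{-50}})$ points $z$ to be covered. So $v$ covers all of them with probability at least $1/2$. We check this and repeat if necessary.
\qed
\end{proof}

\section{A $2$-approximation for $\ell$-center clustering}

If we knew the bad clusters, we could cover the good ones by a maximal independent set of $G$ and the bad ones by Lemma~\ref{lem: group}. A bad cluster would cost at most $40/T=1/8$ of a center. Two obstacles remain: the bad clusters are unknown, and the overhead $m^*$ has to be paid even if there is just one of them. The next procedure deals with both.

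From now on $Q$ may be a subset of the set returned by $GRAPHS$. The graphs $G,H$ and the set $F$ are restricted to it, and the clusters keep their labels good and bad. Lemmata~\ref{lem: dich} and~\ref{lem: group} continue to apply. Let
$$\lambda=2/T,\qquad\eta=1/(8\Delta),\qquad R=\lceil64\Delta^2\ln n\rceil.$$

\noindent
{\bf procedure} $REWEIGHT(Q,k)$
\par\noindent
{\em Input}: A state $(Q,k)$, together with $G$, $H$ and $F$.
\par\noindent
{\em Output}: A cover of $Q$ by at most $k$ balls of radius $\tau$, or a set $S\subseteq Q$.
\begin{enumerate}
\item Set $w_x$ to $1/n$ for all $x\in Q$, and set $S$ to $\emptyset$.
\item Iterate the following round $R$ times. Write $h_x=w_x/(1+w_x)$.
\begin{enumerate}
\item Construct a maximal independent set $I$ of $G$ greedily, scanning $Q$ in order of increasing weight.
\item Construct a maximal independent set $J$ of $H$ on $Q\setminus F$ greedily, scanning in order of decreasing weight.
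\item If $|I|\le k$, return the balls centered at $I$.
\item For $\theta\in(0,1)$, let $I_\theta=\{x\in I:h_x<\theta\}$ and $J_\theta=\{x\in J:h_x\ge\theta\}$. If $|I_\theta|+|J_\theta|/T+m^*\le k$ for some $\theta$, return the balls centered at $I_\theta$ and the balls given by Lemma~\ref{lem: group} for $J_\theta$.
\item Add to $S$ all $x\in I$ with $w_x\ge1$.
\item For all $x\in Q$, multiply $w_x$ by $1-\eta u_x$, where $u_x=\lambda\mathbf{1}[x\in J]-\mathbf{1}[x\in I]$.
\end{enumerate}
\item Return $S$.
\end{enumerate}

The balls returned in Step 2(d) do cover $Q$. By the scanning orders, a point with $h_x<\theta$ is in $I_\theta$ or has a $G$-neighbor there. A point outside $F$ with $h_x\ge\theta$ is in $J_\theta$ or has an $H$-neighbor there.

\begin{lemma}\label{lem: reweight}
Assume (\ref{eq: inv}), and let $B$ be the set of points of $Q$ in bad clusters. If $REWEIGHT(Q,k)$ does not return a cover, then
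$$|B|\le2(m^*+1)\Delta,\qquad|S|=O(Rm^*\Delta),\qquad S\cap B\ne\emptyset.$$
\end{lemma}
\begin{proof}
Let $k_2$ be the number of bad clusters that meet $Q$. Then $|B|\le k_2\Delta$. In every round,
\begin{equation}\label{eq: round}
|I\setminus B|\le k-k_2,\qquad\lambda|J\cap B|\le k_2/4.
\end{equation}
The first bound holds because $I$ has at most one point in each good cluster. The second follows from Lemma~\ref{lem: dich} and $40\lambda=1/4$. Below, $\sum_{\rm rd}$ denotes summation over the $R$ rounds, and $w_x^{\rm end}$ is the final weight of $x$.

\smallskip\noindent
\emph{Bounds for one point.} An update multiplies $1+w_x$ by $1-\eta h_xu_x$. Taking logarithms and using $\ln(1+v)\le v$, we obtain
\begin{equation}\label{eq: prod}
\sum_{\rm rd}h_xu_x\le\frac1\eta\Bigl(\frac1n-\ln(1+w_x^{\rm end})\Bigr).
\end{equation}
Since $|u_x|\le1$ and $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$, we also have
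\begin{equation}\label{eq: weight}
\ln w_x^{\rm end}\ge-\ln n-\eta\sum_{\rm rd}u_x-\eta^2R.
\end{equation}
For $x\notin B$, we bound the right side of (\ref{eq: prod}) by $1/(\eta n)$. For $x\in B$, we combine (\ref{eq: prod}) with (\ref{eq: weight}) to get
$$\sum_{\rm rd}h_xu_x\le\frac1{\eta n}+\frac{\ln n}\eta+\eta R+\sum_{\rm rd}u_x.$$

\smallskip\noindent
\emph{The average cost of a round.} Define the cost of a round by
$$\Psi=\int_0^1\bigl(|I_\theta|+\lambda|J_\theta|\bigr)\,d\theta=\sum_{x\in I}(1-h_x)+\lambda\sum_{x\in J}h_x=|I|+\sum_{x\in Q}h_xu_x.$$
Note that $|I|+\sum_{x\in B}u_x=|I\setminus B|+\lambda|J\cap B|$. Summing the bounds for all the points and using (\ref{eq: round}) gives
$$\frac1R\sum_{\rm rd}\Psi\le k-k_2+\frac{k_2}4+\frac1{\eta R}+k_2\Delta\Bigl(\frac{\ln n}{\eta R}+\eta\Bigr)\le k-\frac{k_2}2+1,$$
where we used $\Delta\ln n/(\eta R)\le1/8$ and $\Delta\eta=1/8$.

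On the other hand, Step 2(d) failed for every $\theta$ in every round. As $\lambda=2/T$, this implies $\Psi\ge k-m^*+\frac1T\sum_{x\in J}h_x$. Comparing the two bounds, we obtain
\begin{equation}\label{eq: few}
\frac{k_2}2+\frac1{RT}\sum_{\rm rd}\sum_{x\in J}h_x\le m^*+1.
\end{equation}
In particular $k_2\le2(m^*+1)$, which proves the bound on $|B|$.

\smallskip\noindent
\emph{The size of $S$.} The points added to $S$ in a round are those of $I\setminus I_{1/2}$. By (\ref{eq: round}), $|I|\le k+|B|$. The failure of Step 2(d) for $\theta=1/2$ gives $|I_{1/2}|>k-m^*-|J_{1/2}|/T$. Also, $|J_{1/2}|\le2\sum_{x\in J}h_x$. Hence, by (\ref{eq: few}),
$$|S|\le R(|B|+m^*)+\frac2T\sum_{\rm rd}\sum_{x\in J}h_x=O(Rm^*\Delta).$$

\smallskip\noindent
\emph{$S$ meets $B$.} Step 2(c) failed in every round. So (\ref{eq: round}) gives $|I\cap B|>k_2$. Thus $B\ne\emptyset$, and $\sum_{x\in B}u_x\le-3k_2/4$ in every round. We sum (\ref{eq: weight}) over $B$, and use $\eta|B|\le k_2/8$ and $\eta R\ge8\Delta\ln n$:
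$$\sum_{x\in B}\ln w_x^{\rm end}\ge-k_2\Delta\ln n+\frac58\eta Rk_2\ge4k_2\Delta\ln n\ge4|B|\ln n.$$
Some $x\in B$ therefore ends with weight at least $n^4$. A weight increases only in rounds with $x\in I$, and by a factor less than $2$. In the last round in which $w_x$ increased, we thus had $x\in I$ and $w_x\ge1$. So $x\in S$.
\qed
\end{proof}

We can now put the test together.

\bigskip
\noindent
{\bf procedure} $CENTERTEST(P,\ell,r)$
\par\noindent
{\em Input}: A set $P\subseteq\{0,1\}^d$ and positive integers $\ell$ and $r$.
\par\noindent
{\em Output}: A cover of $P$ by at most $\ell$ balls of radius $2r$.
\begin{enumerate}
\item Call $GRAPHS(P,\ell,r)$. If it finds a solution, return it.
\item Call $REWEIGHT(Q,k)$. If it returns a cover, return this cover together with the centers opened by the greedy steps.
\item Clear the returned set $S$ by brute force, and go back to Step 2.
\end{enumerate}

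\begin{theorem}\label{theo: center}
Let $P$ be a set of $n$ points in $\{0,1\}^d$, let $\ell\ge1$, and let $\delta=2^{-50}$. A randomized algorithm computes in $\tO(dn^{2-\delta})$ time at most $\ell$ centers in $\{0,1\}^d$ and an assignment of $P$ to them, such that w.h.p.\ the distance of every point to its center is at most twice the optimal $\ell$-center radius.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem: test}, it suffices to show that $CENTERTEST$ is a test of cost $\tO(dn^{2-\delta})$. Points leave $Q$ only in greedy steps, so (\ref{eq: inv}) always holds. When a cover is returned, $\ell-k$ centers have been opened by greedy steps, and at most $k$ are added.

Step 1 takes $\tO(dn^{2-\delta})$ expected time by Lemma~\ref{lem: time}. If the first call of $REWEIGHT$ returns no cover, then $|B|=O(m^*\Delta)$ by Lemma~\ref{lem: reweight}. By the same lemma, every call that returns no cover gives a set $S$ that meets $B$. Clearing $S$ removes all of $S$ from $Q$, so $|B|$ decreases. Hence there are $O(m^*\Delta)$ calls.

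The weights can be stored exactly, as $\tO(R)$-bit integers over a common denominator. A round then takes $\tO(n(R+\Delta))$ time, since only $O(n)$ values of $\theta$ have to be tried. Clearing $S$ takes $O(dnRm^*\Delta)$ time. With $R=\tO(\Delta^2)$, all calls and clearings together take
$$\tO\bigl(dn(m^*)^2\Delta^4\bigr)=\tO(dn^{9/8+8\delta})$$
time. Finally, Lemma~\ref{lem: group} is applied at most once, and its cost is also within the bound.
\qed
\end{proof}

\section{Minimum-diameter and discrete $\ell$-clustering}

For these two problems the hard regions can be covered by few clusters, so no reweighting is needed. The following lemma takes care of the budget.

\begin{lemma}\label{lem: finish}
Assume (\ref{eq: inv}), and suppose that $Q$ has been partitioned into at most $L$ clusters that are allowed in a solution. Then a solution can be completed in $O(dnL)$ time.
\end{lemma}
\begin{proof}
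Make up to $L$ further greedy steps by brute force. If $Q$ becomes empty, we are done. Otherwise more than $L$ optimal clusters met $Q$ before these steps, so the budget exceeded $L$. In this case, undo the steps and use the given partition.
\qed
\end{proof}

We begin with the diameter problem. A greedy step produces a cluster of diameter at most $2\tau$. Call two points \emph{far} if their distance exceeds $2\tau$.

\begin{lemma}\label{lem: triangle}
Let $\ham(z,z')>\tau$. No three points that lie within $\frac76\tau$ of both $z$ and $z'$ are pairwise far.
\end{lemma}
\begin{proof}
Let $D$ be the set of coordinates in which $z$ and $z'$ differ, and let $x,x'$ be two far points within $\frac76\tau$ of both. We have
$$\ham(x,z)+\ham(x',z)=\ham(x,x')+2\,|\{j:x_j=x'_j\ne z_j\}|,$$
so the last set has fewer than $\tau/6$ elements. The same holds for $z'$. A coordinate of $D$ on which $x$ and $x'$ agree belongs to one of these two sets. Hence they agree on fewer than $\tau/3<|D|/3$ coordinates of $D$. But among any three points, some pair agrees on each coordinate. So some pair agrees on at least $|D|/3$ coordinates of $D$.
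\qed
\end{proof}

\begin{theorem}\label{theo: diam}
For $n$ points in $\{0,1\}^d$, a $2$-approximation of minimum-diameter $\ell$-clustering can be computed w.h.p.\ in $\tO(dn(\ell^{7/8}+n^{2/3}))$ time.
\end{theorem}
\begin{proof}
We describe a test. Make $M=\lceil\ell^{7/8}\rceil$ random greedy steps, with $M_0=\lceil\ell^{1/8}\rceil$ pilots. Call $x\in Q$ light if fewer than two pilots are within $\frac76\tau$ of it.

Clear the light points in a fixed order. For each greedy step use one query of Lemma~\ref{lem: list}, with $\rho=\tau$, $c=7/6$ and $K=M$. As long as the lists are complete, the sequence of queries does not depend on the hash tables. By Lemma~\ref{lem: sample}, we have $n_\tau=\tO(n\ell^{-7/8})$ and $n_{c\tau}=\tO(n\ell^{-1/8})$. So the preprocessing takes $\tO(dn\ell^{3/4})$ time, and each of the at most $\ell$ queries takes $\tO(dn\ell^{-1/8})$ expected time.

Assign each remaining point to a pair of pilots that are both within $\frac76\tau$ of it. Split the points assigned to each pair into chunks of size $g=\lceil n^{2/3}\rceil$ and at most one smaller chunk. There are at most $n/g+M_0^2=O(n^{1/3})$ chunks. For each chunk, compute the graph of far pairs in $O(dg^2)$ time. It is triangle-free by Lemma~\ref{lem: triangle}.

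Color this graph by Wigderson's method \cite{Wig83}. While some vertex has at least $\sqrt g$ neighbors, give them a new color and remove them. Then color the rest greedily. This uses $O(\sqrt g)$ colors, and each color class has diameter at most $2\tau$. In $\tO(dn^{5/3})$ total time we have partitioned $Q$ into $O(n^{2/3})$ allowed clusters. Lemmata~\ref{lem: finish} and~\ref{lem: test} complete the proof.
\qed
\end{proof}

In the discrete problem the optimal centers belong to $P$, so we can search for the points within $r$ of a center instead of pairs within $2r$.

\begin{theorem}\label{theo: discrete}
For a set $P$ of $n$ points in $\{0,1\}^d$, one can compute in $\tO(dn^{15/8})$ time at most $\ell$ centers in $P$ whose covering radius is w.h.p.\ at most twice the smallest one attainable with $\ell$ centers in $P$.
\end{theorem}
\begin{proof}
We describe a test with $\tau=2r$. Make $M=\lceil n^{7/8}\rceil$ random greedy steps, with $M_0=\lceil n^{1/8}\rceil$ pilots. Call $y\in P$ \emph{rich} if at least three pilots are within $\frac76r$ of it, and assign it to one such triple $z_1,z_2,z_3$. Call the other points \emph{poor}.

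Let $a$ be the coordinatewise majority of the triple. Checking each coordinate shows that
$$\sum_i\ham(y,z_i)\ge\ham(y,a)+\sum_i\ham(a,z_i)=\ham(y,a)+\frac12\sum_{i<j}\ham(z_i,z_j).$$
The left side is at most $\frac72r$, and the last term exceeds $3r$. So $\ham(y,a)<r/2$, and any two points assigned to the same triple are within $r$ of each other. Choose one assigned point as a \emph{representative} of each triple that is used. There are $O(n^{3/8})$ representatives. Mark, by brute force, the points of $Q$ within $2r$ of a representative. Every point of $Q$ within $r$ of a rich point gets marked.

For each poor $y\in P$, list the points of $Q$ within $r$ of $y$, using Lemma~\ref{lem: list} with $\rho=r$, $c=7/6$ and $K=n^{7/8}$. The listed points are within $\tau$ of each other, so $n_r=\tO(n^{1/8})$ by the first part of Lemma~\ref{lem: sample}. By its second part, $n_{cr}=\tO(n^{7/8})$. All the lists are thus computed in $\tO(dn^{15/8})$ expected time.

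While $Q$ contains an unmarked point $x$, open the center $x$, decrease $k$, and remove from $Q$ all members of the lists that contain $x$. They are within $2r$ of $x$. The optimal center of $x$ is poor, since $x$ is unmarked. So the whole optimal cluster of $x$ is removed, and (\ref{eq: inv}) is preserved. Each list is processed at most once.

The points that remain are covered by the $O(n^{3/8})$ representatives, which belong to $P$. Lemmata~\ref{lem: finish} and~\ref{lem: test} complete the proof.
\qed
\end{proof}

\section{Final remarks}

Theorems~\ref{theo: diam} and~\ref{theo: discrete} extend to the generalized Hamming space $\Sigma^d$, with $d$ replaced by $|\Sigma|d$. It suffices to encode each symbol by a unit vector, which doubles all distances.

We have not obtained a bound of the form $\tO(dn\ell^{1-c})$, with a constant $c>0$, for all $\ell$. In the proof of Theorem~\ref{theo: center}, the number of reweighting rounds grows with the size of the optimal clusters. This is harmless only when $\ell$ is close to $n$, which is the case that matters for a subquadratic bound. It is also open whether $\delta$ can be made comparable to the saving $1/8$ in Theorems~\ref{theo: diam} and~\ref{theo: discrete}, and whether the algorithms can be derandomized.

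\small
\begin{thebibliography}{99}

\bibitem{AR15} A.~Andoni and I.~Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In \emph{Proc. STOC}, 2015.

\bibitem{A18} A.~N. Arslan. A fast algorithm for all-pairs Hamming distances. \emph{Information Processing Letters}, 139, 2018.

\bibitem{AEKP17} G.~Avarikioti, I.~Z. Emiris, L.~Kavouras, and I.~Psarros. High-dimensional approximate $r$-nets. arXiv:1607.04755.

\bibitem{ARWW19} G.~Avarikioti, A.~Ryser, Y.~Wang, and R.~Wattenhofer. High dimensional clustering with $r$-nets. arXiv:1811.02288.

\bibitem{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem{CGK16} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. In \emph{Proc. ICALP}, 2016.

\bibitem{EHS15} D.~Eppstein, S.~Har-Peled, and A.~Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555.

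\bibitem{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem{FJL25} A.~Filtser, S.~H.-C. Jiang, Y.~Li, A.~M. Naredla, I.~Psarros, Q.~Yang, and Q.~Zhang. Faster approximation algorithms for $k$-center via data reduction. arXiv:2502.05888.

\bibitem{GJL04} L.~G\k{a}sieniec, J.~Jansson, and A.~Lingas. Approximation algorithms for Hamming clustering problems. \emph{Journal of Discrete Algorithms}, 2, 2004.

\bibitem{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem{HS86} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33, 1986.

\bibitem{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{Proc. STOC}, 1998.

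\bibitem{KM19} Karthik C.~S. and P.~Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. arXiv:1812.00901.

\bibitem{KLP25a} M.~Kowaluk, A.~Lingas, and M.~Persson. Approximate all-pairs Hamming distances and 0-1 matrix multiplication. arXiv:2504.14723.

\bibitem{KLP25b} M.~Kowaluk, A.~Lingas, and M.~Persson. Fast approximate $\ell$-center clustering in high dimensional spaces. arXiv:2512.03304.

\bibitem{LMW02} M.~Li, B.~Ma, and L.~Wang. On the closest string and substring problems. \emph{Journal of the ACM}, 49, 2002.

\bibitem{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{SNL14} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{Proc. NIPS}, 2014.

\bibitem{Uz26} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

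\bibitem{Wig83} A.~Wigderson. Improving the performance guarantee for approximate graph coloring. \emph{Journal of the ACM}, 30, 1983.

\end{thebibliography}
\end{document}
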